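# Most Powerful Similar Bootstrap Tests for Union Null Hypotheses in Mediation Pathway Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypothesis that no mediation pathway is active is a union of simpler hypotheses, and the standard tests of it are conservative. A test is similar if its type I error equals the nominal level throughout the union. We show how to attain the greatest power that similarity allows when each component hypothesis has a boundedly complete sufficient statistic. We resample under the components in turn, each time subtracting the bootstrap critical value from the statistic. Under a closedness condition on the model and a non-additivity condition on the statistic, the tests converge to a similar test, which is the most powerful one if the starting statistic is a likelihood ratio. For one mediator with independent normal estimators and a level below 1/2, starting from the squared product of coefficients gives the unique locally most powerful unbiased test, and no uniformly most powerful unbiased test exists. For any union of coordinate hypotheses on a normal mean with known nonsingular covariance, a finite table of null resamples gives a randomized $p$-value that is exactly uniform for every table size. Its weighted power at prespecified levels converges to the optimum over all exactly uniform $p$-values.

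*Keywords:* Mediation analysis; Composite hypothesis; Iterated bootstrap; Similar test; Optimal transport

## 1. Introduction

Mediation analysis asks whether an exposure acts on an outcome through an intermediate variable. In a linear structural equation model, let $\alpha_S$ be the effect of the exposure on the mediator and $\beta_M$ the effect of the mediator on the outcome. The null hypothesis $\alpha_S\beta_M=0$ is the union of two lines. Near their intersection, the product of coefficients (PoC) test and the joint significance (JS) test reject far less often than their nominal level $\omega$.

He, Song and Xu (2023) set out to remove this conservatism and to gain power by doing so. Their adaptive bootstrap uses a pretest to choose a reference distribution. It is calibrated at each fixed null parameter, but not uniformly (Remark 1). This leaves a basic question: which test is the most powerful among those calibrated on the whole null, and can resampling find it?

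Some similar tests are known. For two independent normal estimators and integer $1/\omega$, a staircase region containing the JS region is similar (Miles and Chambaz, 2021; van Garderen and van Giersbergen, 2020; Hillier et al., 2024). Related regions go back to Lehmann (1952) and Berger (1989). Miles and Chambaz show that the staircase test maximizes the minimum power, a property shared by all unbiased tests. For weighted power they solve a discretized linear program.

General numerical methods impose the type I error constraint at finitely many null distributions (Moreira and Moreira, 2013; Elliott et al., 2015; Aradillas Fernández et al., 2025). Zhang et al. (2023) construct exactly uniform $p$-values for finitely generated nulls. To our knowledge, none of these methods gives both exact similarity and optimal power for the mediation null.

This paper makes three contributions.

1. Alternating between the null-imposed bootstraps converges to the most powerful similar test, under Condition 1 below. The iteration has no threshold or step size.
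2. For one mediator with independent normal estimators and $\omega<1/2$, the limit obtained from the squared PoC statistic is the locally most powerful unbiased test. It is strictly more powerful than the staircase test at every alternative near the origin. No uniformly most powerful unbiased test exists.
3. For any number of pathways and normal estimators with known covariance, a finite computation gives an exactly uniform $p$-value whose weighted power approaches the optimum.

Several ideas come from earlier work. Iterating bootstrap corrections is the principle of Hall and Martin (1988) and Beran (1988). Our two resampling steps are suggested by the two projected data sets in the double bootstrap of He et al. With two independent coordinates, our iteration is a quantile version of the median polish of Tukey (1977), which on finite tables can stop short of the optimum (Kemperman, 1984). The optimization problem is then a capacity-constrained transport problem. Korman and McCann (2015) studied uniqueness and checkerboard solutions for such problems, and Korman et al. (2015) studied dual potentials. Our finite construction extends the Monte Carlo test of Barnard (1963), with importance weights in the spirit of Harrison (2012).

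Section 2 states the problem, and Section 3 develops the alternating bootstrap. Section 4 treats $p$-values and replicability, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

*Notation.* A test is a measurable function with values in $[0,1]$. We write $\mathrm I\{\cdot\}$ for an indicator, $u_I$ for a subvector, and $\partial_A=\prod_{i\in A}\partial/\partial u_i$. The two-sided normal critical value is $c=\Phi^{-1}(1-\omega/2)$.

## 2. Hypothesis Tests of No Active Pathway

*Mediation Model.* The large-sample form of the problem is to observe

$$Z\sim N_d(\mu,\Sigma),\qquad \Sigma\text{ known and nonsingular},\tag{1}$$

where $Z$ collects the standardized estimators of the path coefficients. We test

$$H_0:\ \{i:\mu_i\ne0\}\subset I_j\ \text{ for some } j\in\{1,\dots,J\},\tag{2}$$

where $I_1,\dots,I_J$ are proper subsets of $\{1,\dots,d\}$.

The *single-mediator problem* has $d=2$, identity covariance, $I_1=\{1\}$ and $I_2=\{2\}$. Its JS test rejects when $\min(|Z_1|,|Z_2|)>c$.

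For a given path diagram, take the $I_j$ to be the complements of the minimal edge cuts between exposure and outcome. Then (2) says that no pathway is active, which covers serial and parallel mediators. Replicability and partial conjunction hypotheses also have the form (2).

*General Union Nulls.* More generally, let the data lie in a standard Borel space and let $H_0=H_1\cup\dots\cup H_J$. We assume throughout that:

- each $H_j$ has a boundedly complete sufficient statistic $V_j$;
- some $P_0\in\bigcap_jH_j$ dominates all distributions under consideration.

In (1)–(2), we take $P_0=N_d(0,\Sigma)$, $U=\Sigma^{-1}Z$ and $V_j=U_{I_j}$.

A test $\psi$ is *similar* if $\mathrm E_P\psi=\omega$ for every $P\in H_0$. By the Neyman structure theorem (Lehmann and Romano, 2005, Theorem 4.3.2), this is equivalent to

$$\mathrm E_0(\psi\mid V_j)=\omega\quad\text{almost surely},\qquad j=1,\dots,J.\tag{3}$$

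A test is *unbiased* if its rejection probability is at most $\omega$ under the null and at least $\omega$ under the alternative. In (1)–(2), unbiased tests are similar by continuity.

The power against an alternative $Q$ is $\mathrm E_0(\psi\,dQ/dP_0)$. The choice $Q=\int N_d(\mu,\Sigma)\,W(d\mu)$ gives weighted average power.

**Remark 1.** Consider the adaptive PoC test of He et al. with threshold $\lambda_n\to\infty$ in the normal linear model. Take $\beta_M=0$ and $\alpha_S=b_n/\sqrt n$, where $b_n\to\infty$ and $b_n=o(\lambda_n)$. With probability tending to one, the pretest selects the reference distribution for the origin, which is tight on the scale of $n\hat\alpha_S\hat\beta_M$. That statistic diverges in absolute value. The type I error therefore tends to one along this sequence.

## 3. Alternating Bootstrap Tests

For $J=1$, the best similar test compares the likelihood ratio with its conditional quantile. For $J\ge2$, enforcing one constraint in (3) disturbs the others. We enforce them in turn.

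*The Iteration.* Fix $\omega\in(0,1)$ and a statistic $T$. Let $j(k)$ run cyclically through $1,\dots,J$. Put $R_0=T$ and

$$R_k=R_{k-1}-\inf\{t:P_0(R_{k-1}>t\mid V_{j(k)})\le\omega\},\qquad \phi_k=\mathrm I\{R_k>0\}.\tag{4}$$

The subtracted term is the ideal bootstrap critical value of $R_{k-1}$ when the data are resampled under $H_{j(k)}$ with $V_{j(k)}$ held fixed. For one mediator, we redraw $Z_2$ with $\beta_M=0$, then redraw $Z_1$ with $\alpha_S=0$, and repeat.

Let $\mathcal A$ be the space of sums $\sum_ja_j(V_j)$ with $P_0$-integrable terms.

**Condition 1.**

(C1.1) There is $K<\infty$ such that every $h\in\mathcal A$ has a representation with $\sum_j\mathrm E_0|a_j|\le K\,\mathrm E_0|h|$.

(C1.2) $\mathrm E_0|T|<\infty$, and $\kappa(\epsilon):=\sup_{h\in\mathcal A}P_0(|T-h|\le\epsilon)\to0$ as $\epsilon\downarrow0$.

Condition (C1.1) says that $\mathcal A$ is closed in $L^1(P_0)$. Its $L^2$ analogue is familiar from backfitting (Breiman and Friedman, 1985).

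**Theorem 1 (Convergence to the Optimal Similar Test).** *Under Condition 1, there is an almost surely unique similar test $\phi_\infty$ that maximizes $\mathrm E_0(T\psi)$ over all similar tests $\psi$. It takes only the values 0 and 1, and*

$$P(\phi_k\ne\phi_\infty)\to0\qquad\text{for every }P\ll P_0.$$

*In particular, if $T=dQ/dP_0$, the limit is the most powerful similar test against $Q$.*

**Proposition 1.**

*(i) Condition (C1.1) holds in each of the following cases:*

- *(a) the $V_j$ are subvectors of a vector whose coordinates are independent under $P_0$;*
- *(b) $J=2$, and $V_1,V_2$ have maximal correlation below one under $P_0$;*
- *(c) every $V_j$ takes finitely many values.*

*(ii) In (1)–(2), Condition (C1.2) holds if $T$ is an integrable real-analytic function of $U$ with $\partial_AT\not\equiv0$ for some set $A$ contained in no $I_j$. This includes $T=dQ/dP_0$ for every probability weight $W$ not concentrated on the null.*

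*(iii) In any model, (C1.2) holds after adding an independent uniform variable on $(0,\epsilon)$ to an integrable $T$. This lowers the attained value of $\mathrm E_0(T\phi_\infty)$ by at most $\epsilon$.*

Thus no randomization is needed in (1)–(2) when $\Sigma$ is diagonal. The same is true for one mediator with correlated estimators, because the maximal correlation of a bivariate normal pair is the absolute value of its correlation (Gebelein, 1941).

*Alternating Bootstrap of the PoC Statistic.* Call a test *even* if it depends only on $(|Z_1|,|Z_2|)$.

**Theorem 2 (Locally Most Powerful Unbiased Test).** *In the single-mediator problem, let $0<\omega<1/2$ and $T=Z_1^2Z_2^2$.*

*(i) There are nondecreasing functions $a,b$ such that $\phi_\infty=\mathrm I\{R_\infty>0\}$, where $R_\infty=Z_1^2Z_2^2-a(Z_1^2)-b(Z_2^2)$. For a constant $C$,*

$$\big|R_k-(Z_1^2-c^2)(Z_2^2-c^2)\big|\le C,\qquad 2\le k\le\infty.\tag{5}$$

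*Moreover, $\sup_{\mu\in\mathbb R^2}P_\mu(\phi_k\ne\phi_\infty)\to0$.*

*(ii) The power of $\phi_\infty$ is nondecreasing in $|\mu_1|$ and in $|\mu_2|$. Hence $\phi_\infty$ is unbiased.*

*(iii) Let $\psi$ be unbiased, or similar and even, and suppose that it differs from $\phi_\infty$ with positive probability. Then $\mathrm E_\mu\psi<\mathrm E_\mu\phi_\infty$ at every alternative $\mu$ in some neighborhood of the origin. In particular, $\phi_\infty$ is admissible among level-$\omega$ tests.*

The next theorem shows that local optimality cannot be strengthened to uniform optimality. For $\mu_1\mu_2\ne0$, let $\phi^\mu$ be the limit obtained from $T=\cosh(\mu_1Z_1)\cosh(\mu_2Z_2)$. This statistic is proportional to the likelihood ratio of the uniform weight on $(\pm\mu_1,\pm\mu_2)$.

**Theorem 3 (Nonexistence of a Uniformly Best Test).** *In the single-mediator problem, let $0<\omega<1/2$.*

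*(i) Each $\phi^\mu$ is even and unbiased. Each $\phi^\mu$, and also the test of Theorem 2, accepts on a subset of the JS rejection region of positive probability.*

*(ii) There is no uniformly most powerful unbiased test.*

For integer $1/\omega\ge3$, the staircase test is similar and even, and it contains the JS region. It is therefore strictly less powerful than $\phi^\mu$ at each alternative $\mu$. It is also strictly less powerful than the single test of Theorem 2 at all alternatives near the origin.

*Test Procedure.* With data, we evaluate the test of Theorem 2 at the pair $Z_n$ of $t$-statistics for $\alpha_S$ and $\beta_M$. The functions $a,b$ depend only on $\omega$. Let $\mu_n$ denote the two coefficients divided by their asymptotic standard errors.

**Condition 2.** Along every sequence of distributions in the model with $\mu_n\to\mu\in[-\infty,\infty]^2$, the pair $Z_n$ converges in distribution in $[-\infty,\infty]^2$ to $\mu$ plus a standard bivariate normal vector.

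This is uniform asymptotic normality with independent limits, of the kind used by Miles and Chambaz (2021) and Hillier et al. (2024).

**Corollary 1 (Uniform Calibration).** *Under Condition 2, the tests of Theorem 2 satisfy*

$$\sup_{P\in H_0}|\mathrm E_P\phi_\infty(Z_n)-\omega|\to0,\qquad \lim_{k\to\infty}\limsup_{n\to\infty}\sup_{P\in H_0}|\mathrm E_P\phi_k(Z_n)-\omega|=0.$$

*If $\|\mu_n\|\to\infty$, then $\phi_\infty$ agrees with the JS test with probability tending to one.*

Thus $\phi_\infty$ has the local power of the JS test at regular null points. Its power tends to one whenever both coordinates of $\mu_n$ diverge.

## 4. Extensions

### 4.1 Exactly Uniform p-Values for Several Pathways

The iteration (4) treats one level and is exact in the limit. We now obtain exactness at all levels from finitely many resamples, without Condition 1.

*(1) Model.* Let the data be $U=(U_1,\dots,U_d)$, with $V_j=U_{I_j}$ for proper subsets $I_j$. Let $\nu$ be the product of the marginal laws of $U$ under $P_0$, and assume that $\rho=dP_0/d\nu$ exists. This includes (1)–(2).

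Fix an alternative $Q$ and put $T=dQ/dP_0$. Fix levels $0=\omega_0<\omega_1<\dots<\omega_L=1$ and weights $\lambda_l\ge0$ summing to one. The power criterion for a possibly randomized $p$-value is

$$\mathrm{Pow}(p)=\sum_{l=1}^L\lambda_l\,Q(p\le\omega_l).$$

Let $\mathrm{Pow}_{\max}$ be its supremum over all $p$-values that are exactly uniform under every null distribution. Write $\pi_l=\omega_l-\omega_{l-1}$, $\pi_*=\min_l\pi_l$ and $\Lambda_l=\sum_{l'\ge l}\lambda_{l'}$.

*(2) Bootstrap Table.* Let $U_i^1$ be the observed $i$th coordinate. Independently draw $U_i^2,\dots,U_i^N$ from its marginal law under $P_0$. Each cell $\mathbf n\in\{1,\dots,N\}^d$ defines a data set $(U_1^{n_1},\dots,U_d^{n_d})$, with values $\rho(\mathbf n)$ and $T(\mathbf n)$. The observed cell is $\mathbf 1=(1,\dots,1)$.

Let $\Pi_j$ average an array over the indices outside $I_j$. Solve the linear program

$$\max_w\ \sum_{\mathbf n}\rho(\mathbf n)T(\mathbf n)\sum_l\Lambda_lw_l(\mathbf n)\tag{6}$$

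subject to

$$w_l\ge0,\qquad \sum_lw_l=1,\qquad \Pi_j\{\rho(w_l-\pi_l)\}=0\quad\text{for all }j,l.$$

The array $w_l\equiv\pi_l$ is feasible. Take the solution of smallest Euclidean norm, and select $l$ with probability $w_l(\mathbf 1)$. Draw $p_N$ uniformly from $(\omega_{l-1},\omega_l]$.

*(3) Theory.*

**Theorem 4 (Exact Calibration and Optimal Power).** *In the model of this subsection, let $N\ge2$.*

*(i) The $p$-value $p_N$ is exactly uniform under every $P\in H_0$.*

*(ii) If the coordinates are independent under $P_0$, then for every $Q\ll P_0$,*

$$\mathrm{Pow}(p_N)\ge\mathrm{Pow}_{\max}-\frac{3\cdot2^J}{\pi_*}\left[\frac dN+\left\{\frac{\log(2JLN^d)}{2(N-1)}\right\}^{1/2}\right].$$

*(iii) In (1)–(2), for every nonsingular $\Sigma$ and every $Q\ll P_0$, $\mathrm{Pow}(p_N)\to\mathrm{Pow}_{\max}$ as $N\to\infty$.*

With $L=2$, $\omega_1=\omega$ and $\lambda_1=1$, this gives exactly similar tests whose power converges to the power envelope of similar tests.

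### 4.2 Effects in the Same Direction

He et al. also raise the replicability hypothesis $\mu_1\mu_2\le0$ for two independent studies.

**Corollary 2.** *Let $Z_1,Z_2$ be independent $N(\mu_i,1)$ variables. The limit of (4) for $T=Z_1Z_2$, with $V_j=Z_j$, is an unbiased level-$\omega$ test of $\mu_1\mu_2\le0$ against $\mu_1\mu_2>0$. Any unbiased test that differs from it with positive probability has strictly smaller power at all alternatives near the origin.*

## 5. Discussion

Conditioning on a complete sufficient statistic gives optimal similar tests for a single hypothesis. Our results extend this principle to unions of such hypotheses, without having to decide which component is true.

The optimality is within the class of similar or unbiased tests. A test that is merely valid can be more powerful at a given alternative. The objections of Perlman and Wu (1999) also remain relevant: by Theorem 3, the optimal tests sometimes accept although both coefficients are significant.

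We have not quantified the gain over the staircase test, and we report no simulations. The table in Section 4.1 has $N^d$ cells, so it suits small path diagrams. The joint-effect hypothesis $\boldsymbol\alpha_S^\top\boldsymbol\beta_M=0$ allows active pathways to cancel. It is not of the form (2), and it is not covered here.

---

# Supplementary Material

Expectations without a subscript are under $P_0$. The constant $C$ may change from line to line, but it never depends on $k$.

## A. Proof of Theorem 1

Put $\omega_*=\min(\omega,1-\omega)$. For an integrable $X$, the quantile $q(X)=\inf\{t:P(X>t)\le\omega\}$ satisfies

$$P\{X>q(X)\}\le\omega\le P\{X\ge q(X)\},\qquad |q(X)|\le \mathrm E|X|/\omega_*.\tag{7}$$

Applying (7) conditionally shows that $h_k:=T-R_k\in\mathcal A$. By (C1.2), $P_0(R_k=0)=0$. Hence $\mathrm E(\phi_k\mid V_{j(k)})=\omega$ for $k\ge1$. Also, for every test $\psi$,

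$$R_k(\phi_k-\psi)=|R_k|\,|\phi_k-\psi|.\tag{8}$$

*Step 1: the constraints hold in the limit.* Let $\ell_k=\mathrm E\{R_k(\phi_k-\omega)\}$, so that $\ell_k\ge\omega_*\mathrm E|R_k|$. The difference $R_{k+1}-R_k$ is a function of $V_{j(k+1)}$, so $\ell_{k+1}=\mathrm E\{R_k(\phi_{k+1}-\omega)\}$. By (8),

$$\ell_k-\ell_{k+1}=\mathrm E\big(|R_k|\,|\phi_k-\phi_{k+1}|\big)\ge\epsilon\{\mathrm E|\phi_k-\phi_{k+1}|-\kappa(\epsilon)\}$$

for every $\epsilon>0$. Thus $\ell_k$ decreases to a limit, $\sup_k\mathrm E|h_k|<\infty$, and $\mathrm E|\phi_k-\phi_{k+1}|\to0$. Each constraint in (3) holds exactly once in every $J$ consecutive steps or more often. Therefore

$$\gamma_k:=\max_j\mathrm E|\mathrm E(\phi_k\mid V_j)-\omega|\to0.$$

The similar tests form a nonempty weak-star compact set, so a maximizer $\psi$ of $\mathrm E(T\psi)$ exists. Fix any such maximizer. Every weak-star limit point of $(\phi_k)$ is similar, and so

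$$\limsup_k\mathrm E\{T(\phi_k-\psi)\}\le0.\tag{9}$$

*Step 2: truncation.* By (C1.1), write $h_k=\sum_ja_{jk}(V_j)$, where $G_k=\max_j|a_{jk}|$ satisfies $\mathrm EG_k\le C$. Fix $M>1$. Since

$$\int_M^{M^2}t\,P_0(G_k>t)\,\frac{dt}t\le C,$$

some $t_k\in[M,M^2]$ satisfies $t_kP_0(G_k>t_k)\le C/\log M$. Put $\tilde h_k=\sum_ja_{jk}\mathrm I\{|a_{jk}|\le t_k\}$. Because $\psi$ is similar,

$$|\mathrm E\{\tilde h_k(\phi_k-\psi)\}|\le JM^2\gamma_k.$$

On $\{G_k\le t_k\}$ we have $T-\tilde h_k=R_k$, so (8) applies. The complement has probability at most $C/M$, and there $|T-\tilde h_k|\le|T|+Jt_k$. Hence

$$\mathrm E\{T(\phi_k-\psi)\}\ge\epsilon\Big\{\mathrm E|\phi_k-\psi|-\kappa(\epsilon)-\frac CM\Big\}-\sup_{P_0(B)\le C/M}\mathrm E(|T|\mathrm I_B)-\frac{JC}{\log M}-JM^2\gamma_k.$$

*Step 3: conclusion.* Let $k\to\infty$ using (9), and then let $M\to\infty$. This gives $\limsup_k\mathrm E|\phi_k-\psi|\le\kappa(\epsilon)$ for every $\epsilon>0$. So $\phi_k\to\psi$ in $L^1(P_0)$.

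The maximizer was arbitrary, so it is unique. It is a limit of indicators, so it takes only the values 0 and 1. Absolute continuity transfers the convergence to every $P\ll P_0$. ∎

## B. Proof of Proposition 1

*Part (i).* In case (a), the operators $E_j=\mathrm E(\cdot\mid V_j)$ commute. Hence $\prod_j(1-E_j)h=0$ for $h\in\mathcal A$. Telescoping gives

$$h=\sum_jE_j\prod_{i<j}(1-E_i)h,$$

so we may take $K=2^J$.

In case (b), let $r<1$ be the maximal correlation. Write $h=a(V_1)-b(V_2)$, where $a$ has median zero. For $A_t=\{a>t\}$ and $B_t=\{b>t\}$,

$$P_0(A_t\triangle B_t)\ge\operatorname{var}(\mathrm I_{A_t}-\mathrm I_{B_t})\ge(1-r^2)\operatorname{var}(\mathrm I_{A_t})\ge\tfrac12(1-r^2)\min\{P_0(A_t),P_0(A_t^c)\}.$$

Integration over $t$ gives $\mathrm E|h|\ge\frac12(1-r^2)\mathrm E|a|$. Also $\mathrm E|b|\le\mathrm E|a|+\mathrm E|h|$.

In case (c), all the spaces involved are finite-dimensional.

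*Part (ii).* We use the Cauchy–Schwarz argument for sublevel sets of Carbery et al. (1999). Let $U,U'$ be independent with law $\nu$, the product of the normal marginals. For $B\subset A$, let $U^B$ take its coordinates in $B$ from $U$ and the others from $U'$. Put

$$\Delta f=\sum_{B\subset A}(-1)^{|A\setminus B|}f(U^B).$$

Each term of $h\in\mathcal A$ ignores some coordinate in $A$, so $\Delta h=0$. Let $F=\{|T-h|\le\epsilon\}$. Applying the Cauchy–Schwarz inequality once for each coordinate in $A$ gives

$$\nu(F)^{2^{|A|}}\le\Pr(U^B\in F\text{ for all }B\subset A)\le\Pr(|\Delta T|\le2^{|A|}\epsilon).$$

The function $\Delta T$ is real-analytic. It is not identically zero, because its mixed derivative in $U_A$ is $\partial_AT(U^A)$. So the right side, which does not depend on $h$, tends to zero with $\epsilon$. Since $P_0\ll\nu$, (C1.2) follows.

The likelihood ratio is the entire function

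$$T(u)=\int\exp(\mu^\top u-\mu^\top\Sigma^{-1}\mu/2)\,W(d\mu).$$

If $W$ is not concentrated on the null, then $W(\prod_{i\in A}\mu_i\ne0)>0$ for some $A$ contained in no $I_j$. Then $\partial_AT$ is the Laplace transform of a nonzero signed measure, so it is not identically zero.

*Part (iii).* Include the uniform variable in the data. Given the original data, the new statistic has density at most $1/\epsilon$, which proves (C1.2). The added variable contributes between $0$ and $\epsilon$ to the objective of any test. ∎

## C. Proofs of Theorems 2–3 and Corollaries 1–2

Condition 1 holds for all the statistics in this section, by Proposition 1.

### C.1 Preliminaries

Let $(\xi,\eta)$ be either $(Z_1^2,Z_2^2)$ or $(\cosh(\mu_1Z_1)-1,\ \cosh(\mu_2Z_2)-1)$, and take $T=\xi\eta$. In the second case, $T$ differs from the statistic defining $\phi^\mu$ by an element of $\mathcal A$, so it has the same optimal test. Let $x_*$ and $y_*$ be the values of $\xi$ and $\eta$ at $|Z_i|=c$.

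**Lemma 1.** *There are nondecreasing right-continuous functions $a,b$ such that $\phi_\infty=\mathrm I\{R_\infty(\xi,\eta)>0\}$, where $R_\infty(x,y)=xy-a(x)-b(y)$. Moreover, $|R_k(x,y)-(x-x_*)(y-y_*)|\le C$ for all $x,y\ge0$ and $2\le k\le\infty$.*

*Proof.* By induction, $R_k=xy-a_k(x)-b_k(y)$. The two updates are

$$a_k(x)=q\{x\eta-b_{k-1}(\eta)\}\quad(k\text{ odd}),\qquad b_k(y)=q\{y\xi-a_{k-1}(\xi)\}\quad(k\text{ even}).$$

Both functions are nondecreasing, because $\xi,\eta\ge0$.

Let $\bar a_k,\bar b_k$ be their centered versions. Since $\mathrm E|a_k+b_k|\le C$ and $\xi,\eta$ are independent, the quantities $\mathrm E|\bar a_k|$, $\mathrm E|\bar b_k|$ and $|\mathrm Ea_k+\mathrm Eb_k|$ are bounded. By (7), $|\bar a_k(x)|\le C(1+x)$ and $|\bar b_k(y)|\le C(1+y)$.

It follows that $x\eta-\bar b_k(\eta)$ lies between $(x-C)\eta-C$ and $(x+C)\eta+C$. As $q(\eta)=y_*$, its quantile is $xy_*+O(1)$, uniformly in $x\ge0$ and $k$. So for $k\ge2$,

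$$\bar a_k(x)=xy_*+O(1),\qquad \bar b_k(y)=x_*y+O(1).$$

This proves the bound for finite $k$.

By Helly's theorem, $\bar a_k$, $\bar b_k$ and $\mathrm Ea_k+\mathrm Eb_k$ converge pointwise along a subsequence. Take right-continuous versions of the limits, which preserves the bound. The resulting $R_\infty$ is almost surely nonzero by (C1.2). So $\phi_k\to\mathrm I\{R_\infty>0\}$ almost surely along the subsequence, and Theorem 1 identifies this limit with $\phi_\infty$. ∎

**Lemma 2.** *Let $\xi,\eta$ be any independent real variables. Suppose that $\phi(x,y)=\mathrm I\{xy>a(x)+b(y)\}$ satisfies $\mathrm E\phi(x,\eta)=\omega$ for almost every $x$. Under any law of $\eta$ with nondecreasing likelihood ratio, the mean of $\phi(x,\eta)$ is nondecreasing in $x$ outside a null set. For a nonincreasing likelihood ratio, it is nonincreasing.*

*Proof.* Let $x<x'$ and put $y_0=\{a(x')-a(x)\}/(x'-x)$. The difference $\phi(x',y)-\phi(x,y)$ is nonpositive for $y\le y_0$ and nonnegative for $y\ge y_0$. It has null mean zero. Multiply it by the likelihood ratio minus its value at $y_0$, and integrate. ∎

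### C.2 Proof of Theorem 2

*Part (i).* Lemma 1 gives the representation and (5). For $k\ge2$, the tests $\phi_k$ and $\phi_\infty$ can differ only on

$$\{z:|(z_1^2-c^2)(z_2^2-c^2)|\le C\}.$$

The unbounded arms of this set have width $O(\|z\|^{-2})$, so its area is finite. Theorem 1 then gives $\int|\phi_k-\phi_\infty|\,dz\to0$. All the normal densities are bounded by $1/(2\pi)$, so the convergence is uniform in $\mu$.

*Part (ii).* The law of $\eta$ has a nondecreasing likelihood ratio under every $\mu_2$, and $\xi$ is stochastically increasing in $|\mu_1|$. Apply Lemma 2, and then exchange the coordinates. The same argument applies to $\phi^\mu$.

*Part (iii).* For either kind of test $\psi$, the entire function $\mathrm E_\mu\psi-\omega$ vanishes on both axes, together with its normal derivative. It therefore equals $\mu_1^2\mu_2^2G_\psi(\mu)$ with $G_\psi$ continuous. Differentiation at the origin and (3) give

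$$4G_\psi(0)=\mathrm E\{\psi(Z_1^2-1)(Z_2^2-1)\}=\mathrm E(T\psi)-\omega.$$

By uniqueness in Theorem 1, $G_\psi(0)<G_{\phi_\infty}(0)$. This inequality persists near the origin. Finally, any level-$\omega$ test that dominates $\phi_\infty$ is unbiased, so it equals $\phi_\infty$. ∎

### C.3 Proof of Theorem 3

*Part (i).* Evenness follows from Lemma 1, and unbiasedness was shown in Section C.2.

Write $R=R_\infty$, and suppose that the test rejects almost everywhere on $\{x>x_*,\,y>y_*\}$. By (3), it accepts almost everywhere on the two adjacent quadrants. Right-continuity then gives:

- $R\ge0$ when $x\ge x_*$ and $y\ge y_*$;
- $R\le0$ when exactly one of these inequalities holds.

Since $a$ is nondecreasing, $0\le R(x_*,y_*)\le R(x_*-,y_*)\le0$. Thus, for $x<x_*$ and $y<y_*$,

$$R(x,y)=(x_*-x)(y_*-y)-A(x)-B(y),\tag{10}$$

where $A(x)=-R(x,y_*)\ge0$ and $B(y)=-R(x_*,y)\ge0$. Let $N_A\subset[0,x_*)$ and $N_B\subset[0,y_*)$ be the zero sets of $A$ and $B$.

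For almost every $x<x_*$, the set $\{y:R(x,y)>0\}$ has probability $\omega$. It is contained in $\{y<y_*:B(y)<(x_*-x)y_*\}$. Letting $x\uparrow x_*$ gives $P_0(\eta\in N_B)\ge\omega$. Likewise, $P_0(\xi\in N_A)\ge\omega$.

For $x\in N_A$, the set $\{y:R(x,y)>0\}$ contains $N_B$, by (10). Hence $P_0(\eta\in N_B)=\omega$, and the two sets agree up to a null set for almost every $x\in N_A$. Put $x_0=\operatorname{ess\,inf}N_A<x_*$. Then almost every $y<y_*$ satisfies

$$B(y)=0\qquad\text{or}\qquad B(y)\ge(x_*-x_0)(y_*-y).\tag{11}$$

By right-continuity, (11) holds for every $y<y_*$.

The function $B(y)=b(y)-x_*y+a(x_*)$ has no downward jumps. So, as $y$ increases in $[0,y_*)$, it cannot pass from the second case of (11) to the first. Therefore $N_B$ is an interval starting at zero. By symmetry so is $N_A$, and hence $x_0=0$.

Now let $y\in[0,y_*)\setminus N_B$, a set of probability $1-2\omega>0$. By (10) and (11), $R(x,y)\le0$ for $x<x_*$. We already know that $R(x,y)\le0$ for $x\ge x_*$. The conditional rejection probability at $y$ is thus zero, which contradicts (3).

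*Part (ii).* Suppose that $\psi$ is uniformly most powerful unbiased. It is similar, and it is at least as powerful as $\phi^{(1,1)}$ at the four points $(\pm1,\pm1)$. Uniqueness in Theorem 1 gives $\psi=\phi^{(1,1)}$.

Put $\chi_i=\mathrm I\{|Z_i|>c\}$ and

$$\psi_0=\omega+(\chi_1-\omega)(\chi_2-\omega)/(1-\omega).$$

This is an unbiased test, and it equals $\chi_2$ when $|Z_1|>c$. Let $D(t)$ be the mean of $(\psi-\psi_0)(t,Z_2)$ when $\mu_2=1$.

The Neyman–Pearson lemma for $|Z_2|$ gives $D(t)\le0$ for almost every $|t|>c$. Equality requires $\psi(t,\cdot)=\chi_2$ almost everywhere. By part (i), $D<0$ on a subset of $(c',\infty)$ of positive measure, for some $c'>c$. Hence, for some $\delta>0$ and all $\mu_1>0$,

$$e^{\mu_1^2/2}\,\mathrm E_{(\mu_1,1)}(\psi-\psi_0)\le e^{\mu_1c}-\delta e^{\mu_1c'}.$$

The right side is negative for large $\mu_1$, a contradiction. ∎

### C.4 Proofs of the Corollaries

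*Corollary 1.* Let $2\le k\le\infty$. The additive terms of $R_k$ are monotone in $Z_i^2$, and $R_k\ne0$ almost everywhere. So $\phi_k$ is almost everywhere continuous on $\mathbb R^2$.

By (5), $\phi_k$ extends continuously to every point of $[-\infty,\infty]^2$ that has an infinite coordinate and no coordinate equal to $\pm c$. Near such points it equals the JS test.

Every sequence $\mu_n$ has a subsequence converging in $[-\infty,\infty]^2$. Along it, Condition 2 and the continuous mapping theorem apply. Under the null, the limiting rejection probability is $\mathrm E_\mu\phi_k$ for finite $\mu$, and $\omega$ otherwise. The claims now follow from Theorem 2(i). ∎

*Corollary 2.* Apply Lemma 2 to the odd iterates, with $(\xi,\eta)=(Z_1,Z_2)$, and pass to the limit. The power is nondecreasing in $\mu_1$ when $\mu_2>0$, and nonincreasing when $\mu_2<0$. It equals $\omega$ on the axes, so the test is unbiased.

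Every unbiased test $\psi$ is similar on the axes. Its power is therefore $\omega+\mu_1\mu_2G_\psi(\mu)$, with $G_\psi$ continuous and $G_\psi(0)=\mathrm E(\psi Z_1Z_2)$. Uniqueness in Theorem 1 finishes the proof. ∎

## D. Proof of Theorem 4

Call an array *equivariant* if permuting the $N$ values of any coordinate permutes the array in the same way. The minimum-norm solution of (6) is unique, and hence equivariant. Write $\mathrm E_\nu$ for expectation when the observed data also have law $\nu$. In that case the $N$ values of each coordinate are exchangeable.

*Part (i).* If $P\in H_j$, sufficiency gives $dP/dP_0=f(U_{I_j})$. Permuting the values of the coordinates outside $I_j$ gives

$$\mathrm E_Pw_l(\mathbf 1)-\pi_l=\mathrm E_\nu\big[f(U^1_{I_j})\,\rho(\mathbf 1)\{w_l(\mathbf 1)-\pi_l\}\big]=\mathrm E_\nu\big[f(U^1_{I_j})\,\Pi_j\{\rho(w_l-\pi_l)\}(\mathbf 1)\big]=0.$$

So the $l$th interval is selected with probability equal to its length, and $p_N$ is uniform.

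*A comparison.* For any feasible equivariant $\tilde w$, exchangeability shows that $\mathrm E_Q\sum_l\Lambda_l\tilde w_l(\mathbf 1)$ is $N^{-d}$ times the $\nu$-expectation of the objective in (6). Therefore

$$\mathrm{Pow}(p_N)\ge\mathrm E_Q\sum_l\Lambda_l\tilde w_l(\mathbf 1).\tag{12}$$

Let $p$ be any exactly uniform $p$-value. Let $\psi_l(U)$ be the conditional probability that $p\in(\omega_{l-1},\omega_l]$. Then $\mathrm{Pow}(p)=\mathrm E_Q\sum_l\Lambda_l\psi_l$, and by (3),

$$\psi_l\ge0,\qquad\sum_l\psi_l=1,\qquad\mathrm E(\psi_l\mid U_{I_j})=\pi_l.\tag{13}$$

It remains to find a feasible equivariant array close to $(\psi_l)$.

*Part (ii).* Here $\rho=1$. Evaluate $v_l=\psi_l-\pi_l$ on the table, and put

$$\delta=\max_{j,l}\|\Pi_jv_l\|_\infty,\qquad v_l'=\prod_j(1-\Pi_j)v_l,\qquad e=2^J\delta.$$

The $\Pi_j$ are commuting averages. Hence $\Pi_jv_l'=0$, $\sum_lv_l'=0$ and $\|v_l'-v_l\|_\infty\le e$. It follows that

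$$\tilde w_l=\pi_l+v_l'/(1+e/\pi_*)$$

is feasible and equivariant. Since $\sum_l|v_l|\le2$ and $L\le1/\pi_*$, we have $\sum_l|\tilde w_l-\psi_l|\le3e/\pi_*$.

Consider one entry of $\Pi_jv_l$, and condition on its coordinates in $I_j$. The cells that use an observed coordinate outside $I_j$ make up a fraction at most $d/N$ of the average. The average over the remaining cells is a convex combination of means of $N-1$ independent terms. Each term has range of length one and, by (13), conditional mean zero.

By Hoeffding's lemma and convexity, this remaining average is sub-Gaussian with variance proxy $1/\{4(N-1)\}$. There are at most $JLN^d$ entries, so

$$\mathrm E_Q\delta\le\frac dN+\left\{\frac{\log(2JLN^d)}{2(N-1)}\right\}^{1/2}.$$

Combining this with (12) proves part (ii).

Part (iii) needs an approximation lemma.

**Lemma 3.** *In (1)–(2), every $(\psi_l)$ satisfying (13) is an $L^1(P_0)$ limit of vectors that satisfy (13) and equal $(\pi_l)$ outside a bounded box.*

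*Proof.* Let $g$ be the density of $U$ under $P_0$. Call a bounded function $v$ *balanced* if $\mathrm E(v\mid U_{I_j})=0$ for all $j$. Equivalently, every $I_j$-marginal of $vg$ vanishes. Let $\mathcal Y$ be the uniform closure of the continuous, compactly supported balanced functions.

For $v=\psi_l-\pi_l$, $0<t<1$ and $r>1$, put

$$v^t(u)=\mathrm E\,v\big(tu+\sqrt{1-t^2}\,U\big),\qquad v^{t,r}(u)=v^t(ru)\,g(ru)/g(u).$$

The map $v\mapsto v^t$ is self-adjoint and preserves functions of $U_{I_j}$, so $v^t$ is balanced. A dilation preserves vanishing marginals, so $v^{t,r}$ is balanced too.

Since $g(ru)\le g(u)$, the vector $(\pi_l+v_l^{t,r})$ satisfies (13). It tends to $(\psi_l)$ in $L^1(P_0)$ as $r\downarrow1$ and then $t\uparrow1$. We claim that $v^{t,r}\in\mathcal Y$.

First let $r$ be large. Choose $b$ such that $e^{-b\|u\|^2}/g(u)$ is bounded, and put $\|\sigma\|_b=\sup_u|\sigma(u)|e^{b\|u\|^2}$. For a continuous, compactly supported density $\chi$ on $\mathbb R$, define

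$$(M_j\sigma)(u)=\prod_{i\notin I_j}\chi(u_i)\int\sigma(u)\,du_{I_j^c}.$$

The $M_j$ are commuting projections. They are bounded for $\|\cdot\|_b$ and preserve continuous functions of compact support. The operator $\prod_j(1-M_j)$ fixes $v^{t,r}g$, and all functions in its range have vanishing $I_j$-marginals.

For large $r$, the function $v^{t,r}g$ is a $\|\cdot\|_b$-limit of continuous, compactly supported functions. Apply $\prod_j(1-M_j)$ to these functions and divide by $g$. This proves the claim for large $r$.

Next, $v^t$ is entire, with $|v^t(u+iu')|\le e^{C\|u'\|^2}$. So $v^{t,r}(u)$ is holomorphic in $r$ and has locally uniform Gaussian decay in $u$, for $r$ in a complex neighborhood of $(1,\infty)$. Hence $r\mapsto v^{t,r}$ is analytic on $(1,\infty)$ with values in $C_0(\mathbb R^d)$. Its image in the quotient $C_0(\mathbb R^d)/\mathcal Y$ vanishes for large $r$, and therefore for all $r>1$. The claim follows.

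Finally, approximate $v_1^{t,r},\dots,v_{L-1}^{t,r}$ uniformly by compactly supported balanced functions. Define the last approximant so that the sum is zero. Multiplying all of them by a factor close to one restores nonnegativity in (13). ∎

*Part (iii).* By Lemma 3 and $Q\ll P_0$, we may assume that $\psi_l=\pi_l$ outside a bounded box. On the box, $\rho$ is bounded above, and bounded below by some $\rho_->0$.

The functions $v_l=\rho(\psi_l-\pi_l)$ are bounded, and under $\nu$ they have conditional mean zero given $U_{I_j}$. The concentration argument of part (ii) gives $\max_{j,l}\|\Pi_jv_l\|_\infty\to0$ in probability under $Q$.

The cells in the box form a product subtable. By the law of large numbers, it contains a positive limiting fraction of the indices of each coordinate. Since $v_l$ vanishes outside the box, its averages within the subtable also tend to zero uniformly.

Form $v_l'$ within the subtable as in part (ii). Then $e=\max_l\|v_l'-v_l\|_\infty\to0$ in probability. Put

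$$\tilde w_l=\pi_l+\frac{v_l'}{\rho\,\{1+e/(\rho_-\pi_*)\}}$$

on the subtable, and $\tilde w_l=\pi_l$ elsewhere. This array is feasible and equivariant, and $\tilde w_l(\mathbf 1)-\psi_l(U)\to0$ in probability.

By (12) and bounded convergence, $\liminf_N\mathrm{Pow}(p_N)\ge\mathrm{Pow}_{\max}$. Part (i) gives $\mathrm{Pow}(p_N)\le\mathrm{Pow}_{\max}$ for every $N$. ∎

## References

Aradillas Fernández, A., Blanchet, J., Montiel Olea, J. L., Qiu, C., Stoye, J. and Tan, L. (2025) Approximate least-favorable distributions and nearly optimal tests via stochastic mirror descent. arXiv:2511.16925.

Barnard, G. A. (1963) Discussion of a paper by M. S. Bartlett. *J. R. Statist. Soc. B*, **25**, 294.

Beran, R. (1988) Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Am. Statist. Ass.*, **83**, 687–697.

Berger, R. L. (1989) Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. *J. Am. Statist. Ass.*, **84**, 192–199.

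Breiman, L. and Friedman, J. H. (1985) Estimating optimal transformations for multiple regression and correlation. *J. Am. Statist. Ass.*, **80**, 580–598.

Carbery, A., Christ, M. and Wright, J. (1999) Multidimensional van der Corput and sublevel set estimates. *J. Am. Math. Soc.*, **12**, 981–1015.

Elliott, G., Müller, U. K. and Watson, M. W. (2015) Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica*, **83**, 771–811.

Gebelein, H. (1941) Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. *Z. Angew. Math. Mech.*, **21**, 364–379.

Hall, P. and Martin, M. A. (1988) On bootstrap resampling and iteration. *Biometrika*, **75**, 661–671.

Harrison, M. T. (2012) Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, **99**, 57–69.

He, Y., Song, P. X.-K. and Xu, G. (2023) Adaptive bootstrap tests for composite null hypotheses in the mediation pathway analysis. arXiv:2310.11630.

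Hillier, G., van Garderen, K. J. and van Giersbergen, N. (2024) Improved tests for mediation. arXiv:2403.02144.

Kemperman, J. H. B. (1984) Least absolute value and median polish. In *Inequalities in Statistics and Probability*, 84–103. Institute of Mathematical Statistics.

Korman, J. and McCann, R. J. (2015) Optimal transportation with capacity constraints. *Trans. Am. Math. Soc.*, **367**, 1501–1521.

Korman, J., McCann, R. J. and Seis, C. (2015) Dual potentials for capacity constrained optimal transport. *Calc. Var. Partial Differ. Equ.*, **54**, 573–584.

Lehmann, E. L. (1952) Testing multiparameter hypotheses. *Ann. Math. Statist.*, **23**, 541–552.

Lehmann, E. L. and Romano, J. P. (2005) *Testing Statistical Hypotheses*, 3rd edn. Springer.

Miles, C. H. and Chambaz, A. (2021) Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575.

Moreira, H. and Moreira, M. J. (2013) Contributions to the theory of optimal tests. Working paper, FGV/EPGE.

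Perlman, M. D. and Wu, L. (1999) The Emperor's new tests. *Statist. Sci.*, **14**, 355–369.

Tukey, J. W. (1977) *Exploratory Data Analysis*. Addison-Wesley.

van Garderen, K. J. and van Giersbergen, N. (2020) A nearly similar powerful test for mediation. arXiv:2012.11342, revised version.

Zhang, Z., Ramdas, A. and Wang, R. (2023) On the existence of powerful p-values and e-values for composite hypotheses. arXiv:2305.16539.
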